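# The cost of a common kernel in block Bregman proximal algorithms, with application to symmetric nonnegative matrix tri-factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block inertial Bregman proximal algorithm (BIBPA) of Ahookhosh, Hien, Gillis and Patrinos gives each block its own nonseparable kernel. We show that one shared kernel cannot replace them. For every large $\kappa$, we construct a smooth function on $\mathbb R^2\times\mathbb R^2$ with one critical point, and two kernels of condition number $O(\kappa)$, for which BIBPA converges at a linear rate independent of $\kappa$. Every common kernel, even one designed for this function, needs $\Omega(\kappa)$ iterations to halve the distance to the solution from a fixed fraction of the starting points. This tight bound covers step-sizes certified by relative smoothness, with constants that may depend on the other blocks. A second bound covers local constants and exact line search, for $\mathcal C^2$ kernels fixed before the objective. For smooth kernels on compact sets, such gaps require cyclic dependence among the kernels. Finally, merging the two kernels proposed for rank-$r$ symmetric nonnegative matrix tri-factorization distorts them by an optimal factor that tends to $r$ as their regularization vanishes.

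## 1. Introduction

A block Bregman method updates one block of variables at a time and measures the step with the Bregman distance of a kernel. *Relative smoothness* [4, 14] specifies which kernels and step-sizes are safe. Three levels of generality have been studied: separable kernels [5, 17], one nonseparable kernel that is convex in each block [3, 7, 13], and a different nonseparable kernel for each block. The last is the setting of BIBPA [2] and its extrapolated successor [10].

It is not evident that the last level gains anything. Every $\mathcal C^2$ function $f$ is smooth relative to a radial kernel that grows fast enough. Moreover, if $f$ is strongly convex in each block, the common kernel $h=f$ already yields exact block minimization. A separation for smooth problems must therefore count iterations, and it must defeat kernels designed with full knowledge of $f$.

### 1.1. Contribution

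We prove three groups of results.

1. (*Tight separation from every common kernel*) For $N\ge2$ planar blocks, BIBPA can halve the distance to the minimizer in $O(1)$ iterations while the best common kernel needs $\Theta(\kappa)$, where the block kernels have condition number $O(\kappa)$ (Theorem 3.7). The lower bound allows any block order, and any step-sizes and inertia that satisfy the conditions of [2] with the other blocks fixed. Without a bound on $\kappa$, the gap can grow arbitrarily fast on a single smooth function. In contrast, for convex regularizers, acyclically dependent $\mathcal C^2$ kernels can be merged with arbitrarily small error over finite horizons and compact sets of starting points (Proposition 2.4).

2. (*Local step-sizes*) We give explicit kernels that no $\mathcal C^2$ common kernel approximates appreciably better than the Euclidean one, even after pointwise rescaling (Theorem 3.9). This yields a lower bound for local constants and exact line search, with an objective that depends on the kernel.

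3. (*Symmetric nonnegative matrix tri-factorization*) The kernels of [2] can be merged on the feasible set with distortion $r$, and this constant is asymptotically optimal (Theorem 4.1).

### 1.2. Related works

The closest papers are [2, 3, 10]. The passage from one kernel [3] to several is made in [2], and [10] argues for constants that depend on the other blocks. These papers compare definitions and particular kernels. We know of no earlier iteration bound that holds against all common kernels.

In the lower bound of Dragomir, Taylor, d'Aspremont and Bolte [8], the adversary selects the kernel. The hardness results in [1, 6] concern entropy and other separable kernels. Here the user selects the kernel, and in Theorem 3.7 does so after seeing the objective. The related class of blockwise difference-of-convex functions is studied in [9].

Our proofs use second differences of separately convex functions, a standard device in their theory (see [16]), and the disc theorem [15, 11]. The doubling estimate in Theorem 3.9 is of the kind known for quasiuniformly convex functions [12]; we prove the version needed.

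### 1.3. Organization

Section 2 defines the algorithms and treats acyclic dependence. Section 3 proves the lower bounds, Section 4 treats tri-factorization, and Section 5 records the limits of the results.

## 2. Problem statement and common kernels

As in [2], the problem is to minimize $f(x)+\sum_{i=1}^Ng_i(x_i)$. We take $f\in\mathcal C^1(\mathbb R^n)$. All examples in Section 3 have $g_i=0$.

### 2.1. Notation

An *$i$-slice* is an affine subspace obtained by fixing the blocks $x_{-i}=(x_j)_{j\ne i}$. A *kernel* for block $i$ is a function $h_i\in\mathcal C^1(\mathbb R^n)$ that is strictly convex on every $i$-slice. We let $\sigma_i\ge0$ be a modulus of strong convexity valid on all these slices, and write
$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$
The function $f$ is *$(L_1,\dots,L_N)$-smooth relative to* $(h_1,\dots,h_N)$ if $L_ih_i-f$ is convex on every $i$-slice. If $h_1=\dots=h_N=h$, we call $h$ a *common kernel*. It need not be jointly convex.

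### 2.2. Admissible runs

Let $v_i$ be the previous displacement of block $i$, initially zero. An *update* of this block with parameters $\gamma>0$ and $\alpha$ is
$$x_i^+\in\operatorname*{argmin}_w\ \Big\langle\nabla_if(x)-\frac\alpha\gamma v_i,\,w-x_i\Big\rangle+\frac1\gamma D_{h_i}\big((w,x_{-i}),x\big)+g_i(w).\tag{2.1}$$
For $g_i=0$, this reads
$$\nabla_ih_i(x^+)-\nabla_ih_i(x)=-\gamma\nabla_if(x)+\alpha v_i.\tag{2.2}$$

**Definition 2.1** (admissible run). A sequence of updates, in any block order, is *admissible* if there are $\delta_1,\dots,\delta_N\ge0$ with the following property. At each update of block $i$, there is $L>0$ such that $Lh_i-f$ is convex on the current $i$-slice and
$$\frac{|\alpha|}{\sigma_i\gamma}\le\delta_i\le\frac1\gamma-L-\frac{|\alpha|}{\sigma_i\gamma}.\tag{2.3}$$
If $\sigma_i=0$, we require $\alpha=0$ and read the quotients as zero.

Condition (2.3) is the parameter condition of [2], except that $L$ may change between updates. It implies $\gamma\le1/L$ and $|\alpha|\le\sigma_i/2$. BIBPA uses the cyclic order and constants $L=L_i$; its iterate after $k$ sweeps is $x^k$. Admissible runs with a common kernel include PALM [5], with its block-dependent Lipschitz constants, and the fixed-step method of [3].

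Let $D_i$ be the value of $D_{h_i}(x^+,x)$ at the latest update of block $i$, initially zero. The Lyapunov function of [2], for $g_i=0$, is $\mathcal L=f+\sum_i\delta_iD_i$. We need its descent property along whole segments.

**Lemma 2.2** (descent along segments). *Let all $g_i=0$. An admissible update satisfies*
$$f(x^+)+\Big(\frac1\gamma-L\Big)D_{h_i}(x^+,x)\le f(x)+\frac{|\alpha|}{\sigma_i\gamma}D_i,\tag{2.4}$$
*where $D_i$ is taken before the update. Hence $\mathcal L$ is nonincreasing. Moreover, $f\le f(x^0)$ on the polygonal path traced by the run.*

*Proof.* Put $d=x_i^+-x_i$. Multiplying (2.2) by $d$ gives
$$\gamma\langle\nabla_if(x),d\rangle+D_{h_i}(x^+,x)+D_{h_i}(x,x^+)=\alpha\langle v_i,d\rangle\le\frac{|\alpha|}{\sigma_i}\big(D_i+D_{h_i}(x,x^+)\big).$$
Thus the model $M(y)=f(x)+\langle\nabla f(x),y-x\rangle+\gamma^{-1}D_{h_i}(y,x)$ satisfies $M(x^+)\le f(x)+\frac{|\alpha|}{\sigma_i\gamma}D_i$. On the slice, $M$ is convex and $f\le M-(\gamma^{-1}-L)D_{h_i}(\cdot,x)$. This proves (2.4), and (2.3) gives monotonicity. On $[x,x^+]$, we have $f\le\max\{M(x),M(x^+)\}\le\mathcal L\le f(x^0)$, with $\mathcal L$ taken before the update. ∎

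The next inequality is what sharing a kernel imposes. If a function is convex in each block and nearly affine on the three strokes of a letter H, then it is nearly affine across the top of the letter.

**Lemma 2.3** (H inequality). *Let $h(w,y)$ be convex in $w$ and in $y$. Given $a,b,y_0,y_2$, put $\bar a=(a+b)/2$, $y_1=(y_0+y_2)/2$, and*
$$\Delta(y)=h(a,y)+h(b,y)-2h(\bar a,y),\qquad \widetilde\Delta(w)=h(w,y_0)+h(w,y_2)-2h(w,y_1).$$
*Then $\Delta(y_0)\le2\Delta(y_1)+\widetilde\Delta(a)+\widetilde\Delta(b)$.*

*Proof.* Both $\Delta$ and $\widetilde\Delta$ are nonnegative, and
$$\Delta(y_0)+\Delta(y_2)-2\Delta(y_1)=\widetilde\Delta(a)+\widetilde\Delta(b)-2\widetilde\Delta(\bar a).\qquad∎$$

### 2.3. Motivating case: acyclic dependence

The *dependence graph* of $(h_1,\dots,h_N)$ has an arc $j\to i$, for $i\ne j$, when $h_j$ depends on $x_i$.

**Proposition 2.4** (merging acyclic kernels). *Let each $g_i$ be proper, lower semicontinuous and convex. Let $h_i\in\mathcal C^2$ with $\sigma_i>0$, and suppose the dependence graph is acyclic. Let $f$ be $(L_1,\dots,L_N)$-smooth relative to these kernels, and fix BIBPA parameters satisfying (2.3) with $L=L_i$. For every compact set of starting points, finite horizon and positive tolerance, there is a common kernel with admissible runs that match the BIBPA runs within this tolerance.*

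*Proof.* The subproblem (2.1) is strongly convex. Hence a point at which it has a small subgradient is close to its minimizer. It follows that the update depends continuously on the current state and on $\nabla_ih_i$, uniformly on compact sets. In particular, all the BIBPA iterates in question lie in some ball $\|x\|\le R-1$.

Choose distinct integers $\pi(i)$ with $\pi(j)<\pi(i)$ for every arc $j\to i$. For $\epsilon\in(0,1]$, put
$$\lambda_i=\Lambda^{\pi(i)},\qquad h=(1+\epsilon)\sum_j\lambda_jh_j+\vartheta(\|x\|^2).$$
Here $\vartheta$ is smooth, convex, nondecreasing and zero on $[0,R^2]$.

Take $\Lambda$ so large that the first and second derivatives of $\sum_{j\ne i}(\lambda_j/\lambda_i)h_j$ in block $i$ have norm at most $\epsilon\sigma_i/2$ on $\|x\|\le R+1$. On this ball,
$$\lambda_i^{-1}\nabla^2_{ii}h\succeq\nabla^2_{ii}h_i.$$
The last term of $h$ has Hessian at least $2\vartheta'(\|x\|^2)I$, so rapid growth of $\vartheta'$ makes the inequality global.

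The parameters $(\lambda_i\gamma,\lambda_i\alpha)$ are therefore admissible for $h$, with constants $L_i/\lambda_i$, $\lambda_i\sigma_i$ and $\delta_i/\lambda_i$. They produce the update (2.1) with $h/\lambda_i$ in place of $h_i$. As $\epsilon\to0$, we have $\nabla_ih/\lambda_i\to\nabla_ih_i$ uniformly on $\|x\|\le R$. Induction over the finitely many updates completes the proof. ∎

## 3. Lower bounds for common kernels

From now on $N\ge2$, indices are taken modulo $N$, and each block lies in $\mathbb R^2$. The coordinates of $w\in\mathbb R^2$ are written $\operatorname{Re}w$ and $\operatorname{Im}w$. Positive constants $c,C$ depend only on $N$ unless stated otherwise.

### 3.1. Construction of the objective and the kernels

For $s=\pm1$, use polar coordinates $(\rho,\theta)$ about the *site* $o_s=(100s,0)$. Define a disc, a *track*, and a starting set by
$$Q_s=\{\rho\le13\},\qquad T_s=\{19\le\rho\le21,\ |\theta|\le3\},\qquad S_s=\{|\rho-20|\le0.1,\ 2.5\le\theta\le2.6\}.$$
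Near $T_s$, put $\varphi_s=\theta+10(\rho-20)^2$.

A *label* is a triple $\ell=(s,t,e)\in\{\pm1\}^3$, and $t$ is its *pointer*. Let $B_\ell$ be the closed disc of radius $1/2$ about $o_s+(3e,2t)$. Let $\chi_t:\mathbb R^2\to[0,1]$ be smooth, equal to one on the four discs with pointer $t$, and supported in the concentric discs of radius one. Set
$$Z_i=\bigcup_{t=\pm1}\big\{x:\ x_{i+1}\in\operatorname{supp}\chi_t,\ |\operatorname{Re}x_i+100t|\le1\big\}.$$
Given $i$ and labels $(\ell_j)_{j\ne i}$, let $t$ be the pointer of $\ell_{i+1}$. The associated *corridor* is
$$W=\{x:\ x_i\in T_t,\ x_j\in B_{\ell_j}\text{ for }j\ne i\}.$$

Thus block $i+1$ points to a site. Block $i$ will have to travel around that site, while a ripple at the opposite site limits its step-size.

The $N8^{N-1}$ corridors are pairwise disjoint, miss every $Z_j$, and lie in
$$\Omega=\{x:\ |\operatorname{Re}x_j|>78,\ \|x_j\|<122\text{ for all }j\}.$$
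For $m\ne m'$, the set $2^m\Omega$ misses both $2^{m'}\Omega$ and $2^{m'}Z_j$.

**Fact 3.1** (disc theorem [15], [11, Chapter 8, Theorem 3.1]). *Let $\mathcal U\subset\mathbb R^n$ be open and connected. Let $e_0,e_1$ be smooth orientation-preserving embeddings of the closed unit $n$-ball into $\mathcal U$. Then some diffeomorphism $\Psi$ of $\mathcal U$, equal to the identity outside a compact set, satisfies $\Psi\circ e_0=e_1$.*

**Lemma 3.2** (inserting the corridors). *There is $p\in\mathcal C_c^\infty(\Omega\setminus\bigcup_jZ_j)$ such that $F=\frac12\|\cdot\|^2+p$ is positive and has no critical point away from the origin. On each corridor, $F(x)=b_W+\eta_W\varphi_t(x_i)$ with $\eta_W>0$.*

*Proof.* In the coordinates $(\theta,\rho,x_{-i})$, the corridor $W$ is convex. Enlarge it slightly to an open set $\mathcal U$ that is convex in these coordinates. We keep the enlarged corridors disjoint and inside $\Omega\setminus\bigcup_jZ_j$. Since $\mathcal U$ is diffeomorphic to $\mathbb R^{2N}$, there is an orientation-preserving embedding $e_0$ of the closed ball into $\mathcal U$ whose image contains $W$.

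The map $\Theta=(\varphi_t,\rho,x_{-i})$ is a bounded chart on $\mathcal U$. Since $\frac12\|\cdot\|^2$ has no critical point in $\mathcal U$, there is an embedding $\Xi$ of a neighborhood of zero into $\mathcal U$ with $\frac12\|\Xi(v)\|^2=b_W+v_1$. For small $\eta_W>0$, the map $e=\Xi\circ(\eta_W\Theta)$ embeds $\mathcal U$ into itself. After reflecting the last coordinate if necessary, $e$ preserves orientation.

Apply Fact 3.1 to $e_0$ and $e\circ e_0$. Then $\Psi=e$ on $W$. Combine these diffeomorphisms over all corridors, extend by the identity, and put $F=\frac12\|\Psi\|^2$. ∎

Fix a smooth $\beta:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Let $G''=\beta$, and define the ripple $r_\kappa(u)=\kappa^{-3}\beta(u)\cos(\kappa^2u)$. Given numbers $\kappa_m\ge\kappa_*$, where $\kappa_*$ is a sufficiently large constant depending on $N$, define
$$\begin{aligned}
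f_0(x)&=\tfrac12\|x\|^2+\sum_{m\ge0}4^mp(2^{-m}x),\\
f(x)&=f_0(x)+\sum_{m\ge0}\sum_{i,t}4^m\chi_t(2^{-m}x_{i+1})\,r_{\kappa_m}(2^{-m}\operatorname{Re}x_i+100t),\\
h_i(x)&=\tfrac12\|x_i\|^2+\sum_{m\ge0}\sum_t4^m\kappa_m\,\chi_t(2^{-m}x_{i+1})\,G(2^{-m}\operatorname{Re}x_i+100t).
\end{aligned}\tag{3.1}$$
The sums are locally finite, so these functions are $\mathcal C^\infty$. The dependence graph of the kernels is a cycle.

**Proposition 3.3** (properties of the construction).

(i) *Both $f$ and $f_0$ lie between $c\|x\|^2$ and $C\|x\|^2$, and their gradients have norm at least $c\|x\|$.*

(ii) *The map $\nabla f_0$ is $C$-Lipschitz and equals the identity on each $2^mZ_i$. Moreover, $\|\nabla_j(f-f_0)(x)\|\le C\|x_j\|/\kappa_*$.*

(iii) *On $2^mW$, we have $f(x)=4^m\big(b_W+\eta_W\varphi_t(2^{-m}x_i)\big)$.*

(iv) *On $2^mZ_i$, put $u=2^{-m}\operatorname{Re}x_i+100t$ and $\mu=\kappa_m\chi_t(2^{-m}x_{i+1})\beta(u)$, with the relevant $t$. Outside these sets, put $\mu=0$. Then*
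$$\nabla^2_{ii}h_i=\operatorname{diag}(1+\mu,1),\qquad \big\|\nabla^2_{ii}f+\operatorname{diag}(\mu\cos(\kappa_m^2u),0)\big\|\le C.$$
*In particular, $\pm\nabla^2_{ii}f\preceq L\nabla^2_{ii}h_i$ for some $L$ depending only on $N$.*

*Proof.* The claims about $f_0$ follow from Lemma 3.2, compactness, and the disjointness of the rescaled supports. The ripple with indices $(m,i)$ is supported in $2^mZ_i$, which gives (iii).

For each $i$, at most one pair $(m,t)$ contributes at a given point, and there $\|x_i\|,\|x_{i+1}\|\ge96\cdot2^m$. The remaining claims follow, for large $\kappa_*$, from
$$|r_\kappa|+|r_\kappa'|\le C/\kappa,\qquad |r_\kappa''(u)+\kappa\beta(u)\cos(\kappa^2u)|\le C/\kappa.\qquad∎$$

### 3.2. Rate of convergence with one kernel per block

**Proposition 3.4** (uniform linear rate). *Run BIBPA on (3.1) with constant parameters satisfying $\gamma>0$ and $2|\alpha|+\gamma L<1$. There is $q<1$, depending only on $N,\gamma,\alpha$, such that $f(x^k)\le q^kf(x^0)$ for every $x^0$.*

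*Proof.* Here $c',C'$ may depend on $N,\gamma,\alpha$. Put $d=\|x^{k+1}-x^k\|+\|x^k-x^{k-1}\|$, with $x^{-1}=x^0$. The path traced during sweep $k$ has diameter at most $d$. We first show that
$$\|x^k\|\le C'd.\tag{3.2}$$

Let $y^i$ be the initial point of the update of block $i$. By (2.2) and Proposition 3.3(iv), $|\operatorname{Im}\nabla_if(y^i)|\le C'd$. The real part satisfies the same bound if the segment of this update misses every $2^mZ_i$.

Suppose instead that the segment contains a point $z\in2^mZ_i$. We claim that $2^m\le C'd$, and may assume $d<2^m$. The point $z_{i+1}$ has distance at least $2^m$ from every strip $|2^{-m'}\operatorname{Re}w\pm100|\le1$. So the segment of block $i+1$ misses every $2^{m'}Z_{i+1}$. Proposition 3.3(ii) then gives
$$C'd\ge\|\nabla_{i+1}f(y^{i+1})\|\ge\tfrac12\|z_{i+1}\|-Cd\ge48\cdot2^m-Cd.$$
This proves the claim. Consequently, $|\operatorname{Re}\nabla_if_0(z)|=|\operatorname{Re}z_i|\le101\cdot2^m\le C'd$.

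Using Proposition 3.3(ii) to transfer all these bounds to $x^k$, we obtain
$$c\|x^k\|\le\|\nabla f_0(x^k)\|\le C'd+C\|x^k\|/\kappa_*.$$
This implies (3.2).

Now take $\sigma_i=1$ and $\delta_i=(\gamma^{-1}-L)/2>|\alpha|/\gamma$. Let $D_i^k$ and $\mathcal L^k$ be the values after $k$ sweeps. Strong convexity and (3.2) give $f(x^k)\le C'\sum_i(D_i^k+D_i^{k+1})$. By (2.4),
$$\mathcal L^k-\mathcal L^{k+1}\ge c'\sum_i(D_i^k+D_i^{k+1}).$$
The right side is at least a fixed fraction of $\mathcal L^k$. Since $f(x^k)\le\mathcal L^k$ and $\mathcal L^0=f(x^0)$, the result follows. ∎

### 3.3. Iteration complexity with a common kernel

Fix a common kernel $h$ and a scale $m$. Replace $f,h$ by $4^{-m}f(2^m\cdot)$ and $4^{-m}h(2^m\cdot)$. This preserves admissibility and the bounds in Proposition 3.3(i), and it brings scale $m$ to unit size. Write $\kappa=\kappa_m$.

A *test slice* is an $i$-slice $\xi$ with $x_j\in B_{\ell_j}$ for all $j\ne i$. Its pointer $t$ is the pointer of $\ell_{i+1}$. Let $f_\xi,h_\xi$ be the restrictions to $\xi$, and define
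$$\Gamma(\xi)=\max\{\gamma\ge0:\ h_\xi-\gamma f_\xi\text{ is convex}\},$$
$$E(\xi)=\max_{a,b\in Q_t}\Big[h_\xi(a)+h_\xi(b)-2h_\xi\Big(\frac{a+b}2\Big)\Big].$$
The number $\Gamma(\xi)$ is finite because $f_\xi$ is not concave. It bounds every admissible step-size on $\xi$. Convexity is preserved under pointwise limits, so $\Gamma$ is upper semicontinuous. The function $E$ is continuous.

**Lemma 3.5** (fast runs force a flat kernel). *Suppose an admissible run starts on $\xi$ with $x_i\in S_t$ and leaves the corresponding corridor within $k$ updates. Then $\Gamma(\xi)>0$ and $E(\xi)\le Ck\,\Gamma(\xi)$.*

*Proof.* Stop the run at its first iterate outside the corridor. In the corridor, $\nabla_jf=0$ for $j\ne i$. By (2.2), strict convexity and induction, these blocks never move. Let $w^0,\dots,w^l$, with $1\le l\le k$, be the successive values of block $i$. Since an update on $\xi$ takes place, $\Gamma(\xi)>0$.

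By Lemma 2.2, the polygon through these points lies in $\{f_\xi\le f_\xi(w^0)\}$, a set of diameter at most $C$. We have $\varphi_t(w^0)\le2.7$, whereas $\varphi_t\ge3$ on all sides of $T_t$ except $\theta=-3$. So the polygon first reaches $\partial T_t$ on that side.

Before doing so, it meets the four rays $\theta=\pm\pi/4,\pm3\pi/4$ at distance at least $19$ from $o_t$. Since $19/\sqrt2>13$, it follows that
$$Q_t\subset\operatorname{conv}\{w^0,\dots,w^l\}.\tag{3.3}$$

Put $P_j=\|\nabla h_\xi(w^{j+1})-\nabla h_\xi(w^j)\|$ and $P_{-1}=0$. We have $\|\nabla f\|\le C$ in the corridor, $|\alpha|\le\sigma_i/2$, and $\sigma_i\|w^{j+1}-w^j\|\le P_j$. Hence (2.2) gives
$$P_j\le C\Gamma(\xi)+\tfrac12P_{j-1},$$
and so $P_j\le2C\Gamma(\xi)$. Therefore
$$0\le D_{h_\xi}(w^j,w^0)\le\langle\nabla h_\xi(w^j)-\nabla h_\xi(w^0),w^j-w^0\rangle\le Ck\,\Gamma(\xi).$$
The function $D_{h_\xi}(\cdot,w^0)$ is convex and nonnegative. By (3.3), it satisfies the same bound on $Q_t$. It differs from $h_\xi$ by an affine function, which proves the lemma. ∎

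**Lemma 3.6** (a common kernel is not flat on all test slices). *For each block and each label $\ell$, choose a point of $B_\ell$. Among the test slices determined by these points, at least one satisfies*
$$E(\xi)\ge c\kappa\,\Gamma(\xi).\tag{3.4}$$

*Proof.* Write $\ell_j=(s_j,t_j,e_j)$. Call one of these $i$-slices *consistent* if $t_{j+1}=s_j$ whenever $j\ne i$ and $j+1\ne i$. Consistent slices exist, as all labels may be taken equal to $(1,1,1)$.

Choose a consistent slice $\xi$, over all $i$, that maximizes $\Gamma$. Put $s=s_{i+1}$, $t=t_{i+1}$ and $y_0=x_{i+1}$. Select the following points:

- $a$ and $b$ are the chosen points of block $i$ with labels $(-t,s_{i-1},-1)$ and $(-t,s_{i-1},1)$;
- $y_1$ is the chosen point of block $i+1$ with label $(s,-t,1)$;
- $y_2=2y_1-y_0$.

Both $y_0$ and $y_1$ are within $4.2$ of $o_s$, so $y_2\in Q_s$. We apply Lemma 2.3 in blocks $i$ and $i+1$, keeping the others fixed.

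*The left side is large.* Parametrize $[a,b]$ affinely by $\tau\in[-1,1]$, and let $\psi(\tau)$ be the value of $f_\xi$. The segment crosses the strip $|\operatorname{Re}w+100t|\le\frac12$ on an interval $J\subset[-0.4,0.4]$ of length at least $2/7$. Proposition 3.3(iv) gives $\int_J(\psi'')_+\,d\tau\ge c\kappa$ when $\kappa_*$ is large.

Along the segment, the second derivative of $h_\xi$ is a nonnegative measure that dominates $\Gamma(\xi)\psi''\,d\tau$. Integrating it against $1-|\tau|$ yields
$$\Delta(y_0)\ge c\kappa\,\Gamma(\xi).$$

*The right side involves only consistent slices.* Let $\xi'$ be obtained from $\xi$ by replacing $y_0$ with $y_1$. It is consistent, because $s_{i+1}$ is unchanged and $t_{i+1}$ occurs in no consistency condition. Its pointer is $-t$, so $\Delta(y_1)\le E(\xi')$.

Let $\xi_a,\xi_b$ be the $(i+1)$-slices with $x_i=a$ and $x_i=b$. Their only possible new consistency condition is $t_i=s_{i-1}$, which holds by construction. Their pointer is $t_{i+2}=s$. For $N\ge3$ this follows from the consistency of $\xi$, and for $N=2$ it is the identity $t_i=s_{i-1}$. Hence $\widetilde\Delta(a)\le E(\xi_a)$ and $\widetilde\Delta(b)\le E(\xi_b)$.

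Lemma 2.3 now gives
$$c\kappa\,\Gamma(\xi)\le2E(\xi')+E(\xi_a)+E(\xi_b).$$
By the maximality of $\Gamma(\xi)$, one of these three slices satisfies (3.4), with $c/4$ in place of $c$. ∎

**Theorem 3.7** (cost of a common kernel). *Let $N\ge2$ and $R=121\sqrt N$. For any sequence $\kappa_m\ge\kappa_*$, the function $f$ in (3.1) has the origin as its minimizer and only critical point, and the following hold.*

(i) *BIBPA with the kernels $h_i$ and constant parameters satisfying $2|\alpha|+\gamma L<1$ converges from every starting point at a linear rate independent of $(\kappa_m)$.*

(ii) *For every common kernel and every $m$, there is a Borel set occupying at least a fraction $c$ of the ball $\|x\|\le2^mR$ with this property. Every admissible run from a point $x^0$ of the set satisfies $\|x\|>\max\{1,\frac12\|x^0\|\}$ during its first $c\kappa_m$ updates.*

(iii) *If $\kappa_m\equiv\kappa$, then $I\preceq\nabla^2_{ii}h_i\preceq(1+\kappa)I$. In this case the Euclidean kernel has admissible runs with $f(x^k)\le(1-c/\kappa)^kf(x^0)$ for every $x^0$. Thus the order $\kappa$ in (ii) is optimal.*

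*Proof.* The first assertion and (i) follow from Propositions 3.3 and 3.4.

For (ii), rescale as above. Choose the points in Lemma 3.6 independently and uniformly in their discs. For at least one of the $N8^{N-1}$ corridors, the corresponding slice satisfies (3.4) with probability at least $1/(N8^{N-1})$. The points on such slices with $x_i\in S_t$ therefore form a Borel set of volume at least $c$.

By Lemma 3.5, a run from this set stays in the corridor for $c\kappa$ updates. There, every block has norm between $79$ and $121$. This proves (ii).

For (iii), the Hessian bounds follow from Proposition 3.3(iv). Use the Euclidean kernel in cyclic order, with $\alpha=0$ and $\gamma^{-1}=2L(1+\kappa)$. Put $d=\|x^{k+1}-x^k\|$. Then (2.2) and Proposition 3.3(i)–(ii) give $\|x^k\|\le C\kappa d$. By (2.4),
$$f(x^k)-f(x^{k+1})\ge c\kappa d^2\ge c\,f(x^k)/\kappa.\qquad∎$$

**Corollary 3.8** (arbitrary gap on one function). *Let $\Phi:(0,\infty)\to(0,\infty)$ be nondecreasing. There is $f\in\mathcal C^\infty(\mathbb R^2\times\mathbb R^2)$ with the following property for all large $\rho$. BIBPA, with two fixed kernels, reaches the unit ball from every point of $\{\|x\|\le\rho\}$ in $O(\log\rho)$ sweeps. For every common kernel, admissible runs need at least $\Phi(\rho)$ updates from a fixed fraction of these points.*

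*Proof.* Take $\kappa_m\ge\max\{\kappa_*,\Phi(2^{m+1}R)/c\}$. Apply Theorem 3.7 with $2^mR\le\rho<2^{m+1}R$. ∎

Every dependence graph containing a directed cycle admits such a gap for some starting points. Use (3.1) on the cycle, add $\frac12\|x_j\|^2$ for each remaining block, and start those blocks at zero. So acyclicity is exactly the condition on the graph under which Proposition 2.4 holds.

### 3.4. Local constants and exact line search

A step-size chosen from local information can rescale a kernel differently at each point. What then matters is the shape of its block Hessians. For positive definite $P,Q$, let $\operatorname{cond}(P,Q)$ be the ratio of the extreme eigenvalues of $Q^{-1}P$. For $\kappa>1$, consider
$$\begin{aligned}
h_i(x)&=\tfrac12\langle A(\omega\operatorname{Re}x_{i+1})x_i,x_i\rangle,\\
A(u)&=\operatorname{diag}\big(1+(\kappa-1)\cos^2u,\ 1+(\kappa-1)\sin^2u\big).
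\end{aligned}\tag{3.5}$$
The Euclidean kernel satisfies $\operatorname{cond}(I,\nabla^2_{ii}h_i)\le\kappa$ everywhere. Write $\mathbb D_\rho=\{x:\max_j\|x_j\|\le\rho\}$.

**Theorem 3.9** (asymptotic optimality of the Euclidean kernel). *Let $1\le K<\kappa$, and let $\omega$ be sufficiently large in terms of $N,K,\kappa$. For every $h\in\mathcal C^2$ with positive definite block Hessians, there are $z\in\mathbb D_4$ and $i$ such that*
$$\operatorname{cond}\big(\nabla^2_{ii}h(z),\nabla^2_{ii}h_i(z)\big)>K.$$

*Proof.* Otherwise, there are counterexamples $h^\omega$ along a sequence $\omega\to\infty$. On $\mathbb D_4$, their block Hessians have ordinary condition number at most $M=K\kappa$.

We first prove a doubling estimate. Let $u$ be a convex $\mathcal C^2$ function on the disc of radius four whose Hessian has condition number at most $M$. Put $S=\max_{\|w\|\le1}|u(w)|$. Then $\|\nabla u(0)\|\le2S$. Let $\nu(\rho)$ be the mean of $v=D_u(\cdot,0)\ge0$ on the circle of radius $\rho$, so that $\nu(1)\le2S$.

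The means of the radial and tangential entries of the Hessian are $\nu''$ and $\nu'/\rho$. Hence $\rho\nu''\le M\nu'$. Integrating gives $\rho\nu'\le(M+1)\nu$, and thus $\nu(4)\le4^{M+1}\nu(1)$. For $\|w\|\le2$, Jensen's inequality on the disc of radius two about $w$ gives $v(w)\le4\nu(4)$. Therefore
$$\max_{\|w\|\le2}|u(w)|\le C_MS.\tag{3.6}$$

Let $\mathcal A$ be the finite-dimensional space of functions that are affine in each block. Subtract from $h^\omega$ a best uniform approximation from $\mathcal A$ on $\mathbb D_1$, and multiply by a positive constant. Neither operation changes the condition numbers. We may thus assume that, in $\mathcal C(\mathbb D_1)$,
$$\|h^\omega\|=\operatorname{dist}(h^\omega,\mathcal A)=1.$$
Applying (3.6) in each block bounds $h^\omega$ uniformly on $\mathbb D_2$. By block convexity, the family is uniformly Lipschitz on $\mathbb D_1$. A subsequence converges uniformly there to a block convex function $H$ with $\operatorname{dist}(H,\mathcal A)=1$.

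Every interior $i$-slice is a limit of slices on which $A=\operatorname{diag}(\kappa,1)$. On those slices, comparing Rayleigh quotients gives $\partial_{22}h^\omega\le(K/\kappa)\partial_{11}h^\omega$, where the derivatives refer to the two coordinates of block $i$. The same slice is also a limit of slices on which $A=\operatorname{diag}(1,\kappa)$. In the sense of distributions, we obtain
$$0\le\partial_{22}H\le\frac K\kappa\,\partial_{11}H,\qquad 0\le\partial_{11}H\le\frac K\kappa\,\partial_{22}H.$$
Since $K<\kappa$, both derivatives vanish. By convexity, $H$ is affine on the slice. Thus $H\in\mathcal A$, a contradiction. ∎

**Corollary 3.10** (lower bound with local step-sizes). *For $h,z,i$ as in Theorem 3.9, there is a smooth coercive $f\ge0$ whose only critical point is $z$, with $f(z)=0$, such that:*

(i) *The function $f$ is $(1,\dots,1)$-smooth relative to (3.5). Near $z$, BIBPA with $\gamma=1$ and $\alpha=0$ at least halves $f$ in every sweep.*

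(ii) *From suitable points arbitrarily close to $z$, the cyclic method with kernel $h$ and no inertia has $f(x^k)\ge f(x^0)/5>0$ for $k\le K/8$. This holds with exact line search in $\gamma$. It also holds whenever the step-sizes of block $i$ are at most $2/L^*$, where $L^*$ is the least number with $\nabla^2_{ii}f(z)\preceq L^*\nabla^2_{ii}h(z)$.*

*Proof.* Put $A_j=\nabla^2_{jj}h_j(z)$ and $q(x)=\frac14\sum_j\langle A_j(x_j-z_j),x_j-z_j\rangle$. Choose $s_0>0$ such that $\nabla^2_{jj}h_j\succeq A_j/2$ on $\{q\le s_0\}$. Let $f=\zeta\circ q$, where $\zeta$ is smooth and concave, $\zeta(s)=s$ near zero, and $\zeta'=1/\kappa$ on $[s_0,\infty)$. Then
$$\nabla^2_{jj}f\preceq\tfrac12\zeta'(q)A_j\preceq\nabla^2_{jj}h_j.$$
As $x\to z$, a BIBPA sweep multiplies $f$ by $\frac14+o(1)$. This proves (i).

For (ii), start each block $j\ne i$ at $z_j$, where it remains. In block $i$, choose affine coordinates $e$ centered at $z_i$ in which
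$$\nabla^2_{ii}h(z)=I,\qquad q=\tfrac12(\mu_1e_1^2+\mu_2e_2^2),\qquad L^*=\mu_2>K\mu_1.$$
Start at $e=\tau(1/\mu_1,1/\mu_2)$, the classical zigzag point of steepest descent. After division by $\tau$, the update converges as $\tau\to0$ to $e_j\mapsto(1-\gamma\mu_j)e_j$, uniformly for bounded $e$ and $\gamma$.

Exact line search keeps the iterates $O(\tau)$. By (2.2), its step-sizes are then bounded as long as the limiting iterate is nonzero. By induction they converge to $2/(\mu_1+\mu_2)$, because this is the unique exact step when $\mu_1|e_1|=\mu_2|e_2|\ne0$, and it preserves that relation.

Under either rule, all limiting step-sizes are at most $2/\mu_2$. We may assume $K\ge8$. The first coordinate initially carries at least half of $q$, so
$$\liminf_{\tau\to0}\frac{f(x^k)}{f(x^0)}\ge\frac12\Big(1-\frac2K\Big)^{2k}\ge\frac14\qquad(k\le K/8),$$
uniformly over the permitted step-sizes. ∎

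## 4. Application to symmetric nonnegative matrix tri-factorization

The problem is to minimize $\frac12\|X-UVU^T\|_F^2$ over $U\in\mathbb R_+^{m\times r}$ and $V\in\mathbb R_+^{r\times r}$, with $X\ne0$. The kernels proposed in [2] are
$$\begin{aligned}
h_1&=\tfrac{a_1}4\|V\|_F^2\|U\|_F^4+\tfrac{b_1}2\big(\|X\|_F\|V\|_F+\varepsilon_1\big)\|U\|_F^2,\\
h_2&=\tfrac{a_2}2\big(\|U\|_F^4+\varepsilon_2\big)\|V\|_F^2,
\end{aligned}$$
with positive parameters. Their dependence graph is a cycle.

We say that a real function $h$ on the feasible set *merges them with distortion* $K\ge1$ if, for some $\mu>0$:

- $h-h_1$ and $Kh_1-h$ are convex in $U$;
- $h-\mu h_2$ and $K\mu h_2-h$ are convex in $V$.

The factor $\mu$ is free because the blocks have separate step-sizes. Let $K^\star$ be the infimum of the possible distortions.

**Theorem 4.1** (optimal distortion for tri-factorization). *We have*
$$r\left(1-\frac6{\|X\|_F}\sqrt{\frac{a_1r^3\varepsilon_1\sqrt{\varepsilon_2}}{b_1}}\right)\le K^\star\le r.$$
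*In particular, $K^\star\to r$ as $\varepsilon_1\sqrt{\varepsilon_2}\to0$.*

*Proof.* Write $\nu=\|X\|_F$. On the feasible set, $\|V\|_F\le\sum_{j,l}V_{jl}\le r\|V\|_F$. Consider
$$h=\tfrac{a_1}4\|V\|_F^2\big(\|U\|_F^4+\varepsilon_2\big)+\tfrac{b_1}2\Big(\nu\sum_{j,l}V_{jl}+\varepsilon_1\Big)\|U\|_F^2.$$
Both $h-h_1$ and $rh_1-h$ are convex in $U$. For $\mu=a_1/(2a_2)$, the difference $h-\mu h_2$ is affine in $V$. This proves the upper bound.

Conversely, let $h$ have distortion $K\le r$. Fix $U_0\ge0$ with $\|U_0\|_F=1$, and abbreviate $h(uU_0,V)$ to $h(u,V)$, and likewise for $h_1$.

We first bound $\mu$. For $u>0$ and $0<\tau<1$, convexity of $Kh_1-h$ gives
$$P_\tau(V):=\tau h(u,V)+(1-\tau)h(0,V)-h(\tau u,V)\le K\tau h_1(u,V).$$
The conditions in $V$ show that
$$P_\tau(V)-\tfrac{\mu a_2}2\big[\tau u^4-K(\tau^4u^4+\varepsilon_2)\big]\|V\|_F^2$$
is convex. Along a ray, it is therefore bounded below by an affine function. Comparing quadratic growth gives
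$$\tfrac{\mu a_2}2\big[\tau u^4-K(\tau^4u^4+\varepsilon_2)\big]\le\tfrac14K\tau a_1u^4.$$
Divide by $\tau u^4$, let $u\to\infty$, and then let $\tau\to0$. We obtain
$$\mu a_2\le Ka_1/2.\tag{4.1}$$

Next take $u^4=\varepsilon_2$, and put $P(V)=h(0,V)+h(2u,V)-2h(u,V)$. The conditions in $U$ give $P_1\le P\le KP_1$, where
$$P_1(V)=\tfrac72a_1u^4\|V\|_F^2+b_1u^2(\nu\|V\|_F+\varepsilon_1).$$
The conditions in $V$, together with (4.1), show that $P-\frac92K^2a_1u^4\|\cdot\|_F^2$ is concave.

Apply Jensen's inequality to the $r^2$ matrices having one entry equal to $v>0$ and all others zero. Their mean has norm $v/r$, so
$$K\Big[\frac{7a_1u^4v^2}{2r^2}+b_1u^2\Big(\frac{\nu v}r+\varepsilon_1\Big)\Big]\ge b_1u^2\nu v-\frac92K^2a_1u^4v^2.$$
Dividing by $b_1u^2\nu v$ and using $K\le r$ yields
$$\frac Kr\ge1-\frac1\nu\Big(\frac{r\varepsilon_1}v+\frac{8r^2a_1u^2v}{b_1}\Big).$$
Minimizing the parenthesis over $v$ gives the lower bound, since $2\sqrt8<6$. ∎

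## 5. Final remarks

The use of one kernel per block in [2] cannot in general be reduced to a better choice of a common kernel. A common kernel must obey the H inequality, and cyclic dependence turns this constraint into a slowdown as large as the condition number.

The two iteration bounds have different scopes. Theorem 3.7 lets the kernel depend on the objective, but it requires step-sizes certified on a whole slice. It does not cover backtracking or Nesterov-type extrapolation. Corollary 3.10 allows two local step-size rules, but it chooses the objective after the kernel. Both use planar blocks, and we leave scalar blocks open.

Theorem 4.1 compares kernels rather than iteration counts. Whether the factor $r$ also appears in the running time on tri-factorization instances remains open.

## References

1. J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.
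2. M. Ahookhosh, L. T. K. Hien, N. Gillis and P. Patrinos. A block inertial Bregman proximal algorithm for nonsmooth nonconvex problems with application to symmetric nonnegative matrix tri-factorization. arXiv:2003.03963.
3. M. Ahookhosh, L. T. K. Hien, N. Gillis and P. Patrinos. Multi-block Bregman proximal alternating linearized minimization and its application to orthogonal nonnegative matrix factorization. arXiv:1908.01402.
4. H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42 (2017).
5. J. Bolte, S. Sabach and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146 (2014).
6. H. Chen, J. Li and A. M.-C. So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073.
7. F. Chorobura and I. Necoara. Coordinate descent methods beyond smoothness and separability. arXiv:2401.04640.
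8. R.-A. Dragomir, A. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. arXiv:1911.08510.
9. P. Fatemi, H. Maskan, A. Yurtsever and S. Sra. The multi-block DC function class: theory, algorithms, and applications. arXiv:2604.17560.
10. L. T. K. Hien, D. N. Phan, N. Gillis, M. Ahookhosh and P. Patrinos. Block Bregman majorization minimization with extrapolation. arXiv:2107.04395.
11. M. W. Hirsch. *Differential Topology*. Springer, 1976.
12. L. V. Kovalev and D. Maldonado. Mappings with convex potentials and the quasiconformal Jacobian problem. *Illinois J. Math.* 49 (2005).
13. Q. Li, Z. Zhu, G. Tang and M. B. Wakin. Provable Bregman-divergence based methods for nonconvex and non-Lipschitz problems. arXiv:1904.09712.
14. H. Lu, R. M. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28 (2018).
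15. R. S. Palais. Extending diffeomorphisms. *Proc. Amer. Math. Soc.* 11 (1960).
16. L. Tartar. Some remarks on separately convex functions. In *Microstructure and Phase Transition*, Springer, 1993.
17. X. Wang, X. Yuan, S. Zeng, J. Zhang and J. Zhou. Block coordinate proximal gradient method for nonconvex optimization problems: convergence analysis. Preprint, 2018.
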